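# Random sampling of contingency tables and partitions: One proof for two Burnside processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Howes showed that the Burnside processes for contingency tables and for integer partitions can be run directly on tables and partitions, at a small cost per step. This paper gives a short, self-contained proof. Both processes need a uniform solution $\tau$ of an equation $\tau k=h\tau$ in the symmetric group. We obtain one by shuffling the cycles of $h$ like cards and dealing them to the cycles of $k$. Dealing in a fixed order gives the algorithm for tables. Dealing along the orbit of a point gives the algorithm for partitions. The proof uses no wreath products, and the stick breaking law for random permutations comes out as a special case. Both running time bounds are also sharpened.

**Keywords:** Burnside process, lumping, contingency tables, partitions, stick breaking

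## 1 Introduction

Many combinatorial objects are orbits of a group action, and the Burnside process (Jerrum 1993) is a general way of sampling them. Let a finite group $G$ act on the right on a finite set $\mathcal X$. Put
$$G_x=\{g\in G:x^g=x\},\qquad \mathcal X^g=\{x\in\mathcal X:x^g=x\}.$$
From $x$, the process picks $g$ uniformly in $G_x$ and moves to a uniform point of $\mathcal X^g$. The sequence of orbits visited is called the *lumped* process.

When $G$ acts on itself by conjugation, each half of a step replaces an element by a uniform element that commutes with it. We call this half step the *commuting chain*. It is the chain that Diaconis and Howes (2025) use for partitions.

The main result of Diaconis and Howes (2025) is that two lumped processes can be simulated exactly and cheaply. It is spread over their Proposition 1, Lemmas 6, 8 and 11, Proposition 12 and their complexity estimates. (The three statements labeled as theorems there are background quoted from other papers.) We collect it as follows.

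**Theorem 1.** *Let $n\ge2$. The following hold from every starting state.*

1. *Algorithm 1 performs one step of the lumped Burnside process on $I\times J$ contingency tables with given margins and total $n$. On average it uses $O(IJ(\log n)^2)$ operations and stores $O(IJ\log n)$ integers.*
2. *Algorithm 2 performs one step of the lumped commuting chain on partitions of $n$. It uses $O(\sqrt n\log n)$ operations on average and stores $O(\sqrt n)$ integers. The same bounds hold for the reflected process, which transposes the partition before each step.*
3. *All three chains are ergodic with uniform stationary distribution. The two lumped chains are symmetric.*

All integers here have $O(\log n)$ bits. An arithmetic operation, comparison or memory access counts as one operation. As in Diaconis and Howes (2025), a greatest common divisor or a uniform draw from $[m]=\{1,\dots,m\}$, $m\le n$, is charged $O(\log n)$. The algorithms and storage counts are theirs. Their time bounds are $O((IJ\log n)^2)$ and $O(\sqrt n(\log n)^2)$.

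Section 2 contains background and the bijection on which the proof rests. Section 3 applies it to tables and Section 4 to partitions. Section 5 compares the argument with the original. Proofs not given in the text are in Appendix A. The only group theory we assume is the orbit–stabilizer theorem.

## 2 Background on the Burnside process and random permutations

### 2.1 Lumping to orbits

The following fact is standard. See Diaconis (2005) or Feng (2025) for the Burnside process, and Diaconis and Tung (2024, Proposition 1) for the commuting chain.

**Proposition 2.** *For the Burnside process and for the commuting chain, the sequence of orbits is a Markov chain with a symmetric, ergodic kernel. In particular, its stationary distribution is uniform.*

The short proof is included in Appendix A.1.

### 2.2 Dealing cycles

Permutations are composed from right to left, and fixed points count as cycles of length one. The *cycle type* of a permutation is $(a_l)_{l\ge1}$, where $a_l$ is its number of $l$-cycles.

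**Definition 1.** Let $h,k\in S_n$ have the same cycle type. A *card* is a cycle of $h$ with one of its points marked. A *deck* for $h$ has one card for each cycle, with the cards of length $l$ arranged in an ordered pile, called pile $l$. To *deal* the deck to $k$, start with $\tau$ nowhere defined and repeat the following until it is defined on $[n]$.

1. Choose a point $x$ where $\tau$ is undefined. Let $l$ be the length of its $k$-cycle.
2. Remove the top card of pile $l$. If its mark is $y$, set $\tau(k^sx)=h^sy$ for all $s$.

We say that this card is dealt to $x$. The point $x$ is chosen by a *rule*, which may be any fixed function of the sequence of cards dealt so far.

**Lemma 3.** *For every rule, dealing is a bijection from the decks for $h$ to $\{\tau\in S_n:\tau k=h\tau\}$.*

The proof is in Appendix A.2. In a uniform deck, the orders of the piles and the marks are independent and uniform. By the lemma, such a deck yields a uniform $\tau$ under any rule. We can therefore choose the rule to suit the feature of $\tau$ that we want to study.

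**Example 1.** Let $h=k=\mathrm{Id}$, so that a deck is an ordering of $[n]$. Dealing to $1,2,\dots,n$ reads the deck as a permutation in one-line notation. Dealing to $1,\tau(1),\tau^2(1),\dots$, and starting again whenever a cycle closes, reads it in cycle notation.

The second reading is the construction of Feller (1945). It is a form of the fundamental bijection associated with Rényi and Foata (see Stanley 2012, Section 1.3). Lemma 3 combines this idea with the familiar fact that an equivariant map is determined by one value on each orbit.

### 2.3 Stick breaking

*Stick breaking* on an integer $t\ge0$ starts with remaining length $r=t$. While $r>0$, it removes a piece whose length is uniform on $[r]$. The expected number of pieces is
$$H_t=\sum_{s=1}^t\frac1s. \tag{1}$$
Indeed, each break leaves a new remaining length in $\{0,\dots,t-1\}$. For $s\in[t]$, the first remaining length below $s$ is uniform on $\{0,\dots,s-1\}$. So the value $s-1$ occurs with probability $1/s$.

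## 3 Contingency tables

Let $\lambda=(\lambda_i)_{i=1}^I$ and $\mu=(\mu_j)_{j=1}^J$ be sequences of positive integers, each with sum $n$. Write $\mathcal T_{\lambda,\mu}$ for the set of non-negative integer matrices with row sums $\lambda$ and column sums $\mu$. Dittmer (2019, Chapter 5) studied the Burnside process on this set. Diaconis and Howes (2025) gave an implementation whose cost is polylogarithmic in $n$ for fixed $I$ and $J$.

### 3.1 Tables as orbits

Split $[n]$ into consecutive blocks $L_i$ of sizes $\lambda_i$, and also into consecutive blocks $M_j$ of sizes $\mu_j$. Let $S_\lambda$ be the group of permutations preserving each $L_i$, and $S_\mu$ the group preserving each $M_j$. Then $S_\lambda\times S_\mu$ acts on $S_n$ by $\sigma^{h,k}=h^{-1}\sigma k$. Define
$$f(\sigma)_{i,j}=|L_i\cap\sigma(M_j)|.$$

It is classical that $f$ identifies the orbits with $\mathcal T_{\lambda,\mu}$ (James and Kerber 1981, Section 1.3). Here is the check. Clearly $f$ is constant on orbits. If $f(\tau)=f(\sigma)$, choose $h$ mapping each $L_i\cap\tau(M_j)$ onto $L_i\cap\sigma(M_j)$. Then $h\in S_\lambda$, $k=\sigma^{-1}h\tau\in S_\mu$ and $\tau=\sigma^{h,k}$. Finally, any $T\in\mathcal T_{\lambda,\mu}$ is obtained by sending $T_{i,j}$ points of $M_j$ into $L_i$ for each $i,j$.

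### 3.2 The lumped process for tables

> **Algorithm 1.** *Input:* a table $T\in\mathcal T_{\lambda,\mu}$.
>
> 1. Independently for each $(i,j)$, apply stick breaking to $T_{i,j}$. Give each piece row label $i$ and column label $j$.
> 2. Independently for each $l$, permute the row labels of the pieces of length $l$ uniformly.
> 3. Return $T'$, where $T'_{i,j}$ is the total length of the pieces now labeled $(i,j)$.

Let $X^{(l)}_{i,j}$ count the pieces of length $l$ labeled $(i,j)$ after step 2. The law of the table produced by uniformly matching row labels to column labels is, by definition, the Fisher–Yates distribution. So, given step 1, the $X^{(l)}$ are independent Fisher–Yates tables, and $T'=\sum_l lX^{(l)}$. This is the form in which Diaconis and Howes (2025) state the algorithm.

**Proposition 4.** *If one step of the Burnside process takes $\sigma$ to $\tau$, then $f(\tau)$ has the law of the output of Algorithm 1 on input $f(\sigma)$.*

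Appendix A.4 proves this by dealing in a fixed order.

**Example 2.** Let $T=\begin{pmatrix}3&0\\0&3\end{pmatrix}$, and suppose both diagonal entries break as $2+1$. If the two long pieces exchange row labels and the two short pieces do not, then $T'=\begin{pmatrix}1&2\\2&1\end{pmatrix}$.

### 3.3 Computational complexity

Let $N\le n$ be the number of pieces. By (1),
$$\mathbb E N=\sum_{i,j}H_{T_{i,j}}\le IJ(1+\log n).$$
Step 1 uses $N$ uniform draws. For step 2, sort the pieces by length in $O(N\log n)$ operations and shuffle each group, using at most $N$ further draws in all. Step 3 uses $N$ additions. The total is $O(IJ+N\log n)$ operations and $O(IJ+N)$ stored integers. Taking expectations gives the bounds in part 1 of Theorem 1.

## 4 Partitions

Write a partition of $n$ as $a=(a_l)_{l\ge1}$, where $a_l$ is the number of parts of size $l$. Conjugation preserves cycle type, and by Lemma 3 two permutations of the same type are conjugate. So the lumped commuting chain on $S_n$ runs on partitions of $n$.

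Diaconis and Howes (2025) derive its steps from the cycle structure of wreath products, following Diaconis and Tung (2024) and Tung (2025). The earlier argument closest to ours is Section 4 of Diaconis and Tung (2024), which extends Feller's construction to wreath products. The pair $(m,u)$ below is also known. It records the length and twist of a discrete torus in the enumeration of commuting permutations by Abdesselam et al. (2023).

### 4.1 The lumped process for partitions

> **Algorithm 2.** *Input:* a partition $a$ of $n$.
>
> 1. For each $l$ with $a_l>0$, set $r=a_l$ and repeat the following until $r=0$.
>    - Draw $(m,u)$ uniformly from $[r]\times[l]$ and put $d=\gcd(u,l)$.
>    - Record $d$ parts of size $ml/d$, and replace $r$ by $r-m$.
> 2. Return the partition formed by the recorded parts.

**Proposition 5.** *Let $\sigma$ have cycle type $a$, and let $\tau$ be uniform among the permutations commuting with $\sigma$. Then the cycle type of $\tau$ has the law of the output of Algorithm 2 on input $a$.*

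Appendix A.3 proves this by dealing to $x,\tau x,\tau^2x,\dots$ until the card containing $x$ appears. The position of that card is $m$, and its mark gives $u$.

**Example 3.** Let $\sigma=(1\,2)(3\,4)(5\,6)$. Suppose the pile reads $(3\,\underline4),(1\,\underline2),(\underline5\,6)$ from the top, with marks underlined. Dealing to $1$ and then to $4$ gives $\tau^2(1)=2=\sigma(1)$. Here $(m,u)=(2,1)$, and we get one $4$-cycle. Dealing to $5$ gives $\tau(5)=5=\sigma^2(5)$. Here $(m,u)=(1,2)$, and we get two fixed points. Altogether $\tau=(1\,4\,2\,3)(5)(6)$.

**Example 4.** If $\sigma=\mathrm{Id}$, then $l=d=1$ throughout. Proposition 5 becomes the classical fact that the cycle lengths of a uniform element of $S_n$ are given by stick breaking on $n$.

### 4.2 Computational complexity

If $q$ different part sizes each occur at least $s$ times, then $n\ge s(1+\dots+q)$, and so $q\le\sqrt{2n/s}$. For each $l$, the values of $m$ in Algorithm 2 are a stick breaking of $a_l$. By (1), the expected number of pairs drawn is
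$$\sum_lH_{a_l}=\sum_{s\ge1}\frac{|\{l:a_l\ge s\}|}{s}\le\sqrt{2n}\sum_{s\ge1}s^{-3/2}<4\sqrt n.$$
Store only the non-zero multiplicities of the input and output, in balanced search trees. By the case $s=1$, each tree has at most $\sqrt{2n}$ entries. A pair $(m,u)$ needs two draws, one greatest common divisor and one tree update, so it costs $O(\log n)$. This gives the bounds for Algorithm 2 in Theorem 1.

### 4.3 The reflected process

Let $\overline K$ be the kernel of Algorithm 2, and let $\Pi$ be the permutation matrix that transposes partitions. The reflected process has kernel $\Pi\overline K$. By Appendix A.1, $\overline K$ is doubly stochastic with a positive column, and any such matrix is ergodic with uniform stationary distribution. Permuting the rows preserves both properties, so the same conclusion holds for $\Pi\overline K$.

To transpose $a$, list its distinct part sizes as $l_1>\dots>l_q$ and put $l_{q+1}=0$. Its Young diagram has $l_i-l_{i+1}$ columns of height $a_{l_1}+\dots+a_{l_i}$. One pass through the $q\le\sqrt{2n}$ sizes therefore computes the transpose, as in Diaconis and Howes (2025, Algorithm 3). With Propositions 2, 4 and 5, this completes the proof of Theorem 1.

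## 5 Conclusion

The original proof treats the two examples by separate methods. For partitions, it quotes the decomposition of a centralizer into wreath products and splits the cycle type over the factors. It then puts coordinates on each factor, sums the cyclic shifts around each cycle of blocks, and quotes the stick breaking law. Here those steps are replaced by the observation that a given card in a shuffled pile has a uniform position and a uniform mark.

For tables, the original proof describes stabilizers and fixed sets for general double cosets, and then relates four families of cycle counts. Its key step, that a uniform $\tau$ matches cycles of equal length uniformly, is kept here. That step and the stick breaking law now both come from Lemma 3. Following labeled pieces removes the counts and the need for a separate Fisher–Yates sampler, which saves the factor $IJ$ in the running time.

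Theorem 1 concerns the law and cost of one step. The fast mixing of the reflected process reported by Diaconis and Howes (2025) is an empirical finding, and we prove nothing about it.

## Appendix A Proofs

### A.1 Proof of Proposition 2

Fix $s\in G$. The map $g\mapsto s^{-1}gs$ is a bijection from $G_x$ to $G_{x^s}$ that preserves conjugacy classes. The map $y\mapsto y^s$ is a bijection from $\mathcal X^g$ to $\mathcal X^{s^{-1}gs}$ that preserves orbits. So in both chains the law of the next orbit is the same from $x$ as from $x^s$, and the orbits form a Markov chain.

Average over the starting point $x$ in an orbit $\mathcal O$, using $|\mathcal O||G_x|=|G|$. The lumped Burnside and commuting kernels are
$$\overline P(\mathcal O,\mathcal O')=\frac1{|G|}\sum_{g:\,\mathcal X^g\ne\emptyset}\frac{|\mathcal X^g\cap\mathcal O|\,|\mathcal X^g\cap\mathcal O'|}{|\mathcal X^g|},\qquad
\overline K(\mathcal O,\mathcal O')=\frac{|\{(x,y)\in\mathcal O\times\mathcal O':xy=yx\}|}{|G|}.$$
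Both are symmetric, and hence doubly stochastic. The term $g=\mathrm{Id}$ makes $\overline P$ positive, and the column of $\overline K$ indexed by $\{\mathrm{Id}\}$ is positive.

A finite doubly stochastic matrix with a positive column is ergodic. Indeed, the uniform distribution is stationary, so every state is recurrent. All states lead to one state, and that state has a loop. $\square$

### A.2 Proof of Lemma 3

Since $h$ and $k$ have the same cycle type, a deal uses every card exactly once. It maps the cycles of $k$ onto distinct cycles of $h$, respecting their cyclic orders. So the result is a permutation with $\tau k=h\tau$.

Conversely, suppose $\tau k=h\tau$. Then $\tau(k^sx)=h^s\tau(x)$ for all $s$ and $x$, so $\tau$ maps the $l$-cycles of $k$ bijectively to those of $h$. A deal produces $\tau$ if and only if, each time the rule names a point $x$, the card dealt is the cycle of $\tau(x)$ marked at $\tau(x)$. Card by card, this specifies exactly one deck. $\square$

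### A.3 Proof of Proposition 5

Take $h=k=\sigma$. By Lemma 3, we may generate $\tau$ by dealing a uniform deck under a rule of our choice. We deal the piles one at a time, in rounds.

At the start of a round for pile $l$, the cards left in the pile will be exactly the $l$-cycles on which $\tau$ is undefined. This is true for the first round. Let $r$ be their number, let $x$ be the smallest point on them, and let $C$ be the cycle of $x$. Deal to $x,\tau x,\tau^2x,\dots$, and end the round when the card $C$ is dealt. This is allowed, since each card before $C$ is a new cycle on which $\tau$ is not yet defined.

Let $m$ be the position of $C$ in the pile at the start of the round, and write its mark as $\sigma^ux$ with $u\in[l]$. Given all earlier rounds, the remaining cards are in uniform order with independent uniform marks. So $(m,u)$ is uniform on $[r]\times[l]$, and
$$\tau^mx=\sigma^ux.$$
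The cards dealt are the $\sigma$-cycles of $\tau x,\dots,\tau^mx$. These are also the $\sigma$-cycles of $x,\dots,\tau^{m-1}x$, on which $\tau$ has just been defined. So the next round starts as required, with $r-m$ cards.

Now $\tau$ permutes these $m$ cycles cyclically. Hence $\tau^ex=x$ if and only if $e=mq$ for an integer $q$ with $\sigma^{uq}x=x$. The least such $e>0$ is $ml/d$, where $d=\gcd(u,l)$. Every point on the $m$ cycles has the form $\sigma^s\tau^tx$. It has the same period under $\tau$ as $x$, because $\sigma^s\tau^t$ commutes with $\tau$. These $ml$ points therefore form $d$ cycles of $\tau$ of length $ml/d$, as in Algorithm 2. $\square$

### A.4 Proof of Proposition 4

Put $T=f(\sigma)$. A pair $(h,k)$ fixes $\sigma$ exactly when $k=\sigma^{-1}h\sigma$. This $k$ lies in $S_\mu$ exactly when $h$ preserves each $\sigma(M_j)$. So a uniform element of the stabilizer is obtained by letting $h$ permute the sets $L_i\cap\sigma(M_j)$ uniformly and independently. Regard each cycle $C\subseteq L_i\cap\sigma(M_j)$ of $h$ as a piece with row label $i$ and column label $j$. By Example 4, these pieces have the law in step 1 of Algorithm 1.

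Given $(h,k)$, the next state $\tau$ is a uniform solution of $\tau k=h\tau$. The cycles of $k$ are the sets $\sigma^{-1}(C)$. By Lemma 3, we may generate $\tau$ by dealing a uniform deck to them in a fixed order. Let $\pi(C)$ be the card dealt to $\sigma^{-1}(C)$. Then $\pi$ permutes the $l$-cycles of $h$ uniformly, independently for each $l$.

The points of $\sigma^{-1}(C)$ lie in $M_j$, where $j$ is the column label of $C$. Their images under $\tau$ lie in $L_i$, where $i$ is the row label of $\pi(C)$. They therefore contribute $|C|$ to $f(\tau)_{i,j}$. Summing over $C$ gives steps 2 and 3 of Algorithm 1. $\square$
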